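\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hI}{\hat{\mathcal I}}
\newcommand{\ti}{2\rightarrow\infty}

\begin{document}

\title{\bf A short proof of the node-wise error bounds for regularized spectral clustering under the mixed membership stochasticblock model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simplex and Cone Regularized Spectral Clustering (SRSC and CRSC) estimate mixed memberships from the leading eigenvectors of a regularized Laplacian matrix. The main theorem of Qing and Wang (2021) bounds the error of both methods at every node. This article gives a short proof of that theorem which uses only Bernstein's inequality and elementary linear algebra and convexity. The sample eigenvectors are never compared with population eigenvectors. Their own eigenvalue equation places them near a simplex with random corners, and deleting one node bounds the remainder. One convexity inequality then treats both corner hunting algorithms. The resulting bounds are non-asymptotic, hold for every regularizer $\tau\geq0$, and have smaller powers of the number of communities and of the degree ratio. For CRSC we make explicit the threshold and the clustering convention that the original statement leaves implicit, and we show that the threshold may be zero.
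\end{abstract}

\section{Introduction}

In many networks a node takes part in several communities at once. The mixed membership stochasticblock (MMSB) model of \cite{MMSB} describes this by giving each node a probability vector over $K$ communities. Spectral methods recover these vectors from the geometry of the leading eigenvectors, whose rows lie near a simplex \citep{JKL,MSC21} or a cone \citep{MSC18} with the pure nodes at its corners. \cite{QW} combined this geometry with the regularized Laplacian matrix studied by \cite{QR}. They obtained two algorithms, SRSC and CRSC, and their main result (Theorem 5.9 there) bounds the error of each estimated membership vector.

The main difficulty in such a result is to control eigenvectors row by row. For matrices with independent entries, the standard tool is the leave-one-out method of \cite{AFWZ}. \cite{QW} quote a theorem of this type from \cite{CCFM}, although the degrees make the entries of a Laplacian matrix dependent. They then pass to two auxiliary algorithms on $n\times n$ projection matrices, quote guarantees for two corner hunting routines, and follow the error through several matrix inverses. The dependence itself has been treated by \cite{SWZ} and \cite{DLS} for networks without mixed nodes, and by \cite{FFLYY} through resolvent estimates. The closest work is \cite{KW}, who extend the leave-one-out method to the regularized Laplacian and derive node-wise bounds for a different estimator. They allow severe degree heterogeneity, but require balance and eigengap conditions and a regularizer proportional to the average degree. All of these works compare the sample eigenvectors with population ones.

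This paper shows that the theorem of \cite{QW} needs no such comparison. There are three simplifications.
\begin{itemize}
\item The eigenvalue equation gives an exact identity $X=\Pi B+E$ for the matrix $X$ used by the algorithms. The corner matrix $B$ is random, and only its condition number matters. Thus the population Laplacian, the concentration of the sample Laplacian around it, the alignment of two eigenbases and the auxiliary algorithms all drop out.
\item To bound a row of $E$ we delete the corresponding node. The smaller graph only has to supply a subspace of low dimension that is independent of the deleted edges. We need no lower bound on its eigenvalues and no bound on the entries of its eigenvectors.
\item We measure the quality of a selected corner by the purity of the node. A three-line convexity lemma then drives the analysis of both corner hunting routines, and one reconstruction lemma serves both algorithms.
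\end{itemize}
No lemma of \cite{QW}, no eigenvector perturbation theorem and no corner hunting guarantee is quoted. Remark \ref{credit} lists the ideas that we borrow. All proofs are in the supplementary material.

We use the following notation. $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $X'$ is the transpose of $X$. $\|X\|_{\ti}$ and $\|X\|_\infty$ are the largest $l_2$ norm and the largest $l_1$ norm of a row of $X$; for a column vector $v$, $\|v\|_\infty=\max_j|v(j)|$. Eigenvalues $\lambda_k(X)$ are ordered by decreasing magnitude, ``leading'' refers to this order, and $\sigma_k(X)$ is the $k$-th largest singular value. $X(S,T)$ is the submatrix with rows in $S$ and columns in $T$, $e_i$ is a standard basis vector, and $\one$ is the vector of ones. A PMF is a nonnegative vector whose entries sum to one.

\section{Mixed Membership Stochasticblock Model}

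Let $\Pi$ be an $n\times K$ matrix whose rows $\pi_1',\ldots,\pi_n'$ are PMFs. Let $P=\rho\tilde P$, where $0<\rho\leq1$ and $\tilde P$ is a symmetric nonnegative $K\times K$ matrix with largest entry one. Put
\[
\Omega=\Pi P\Pi'.
\]
Under $MMSB(n,P,\Pi)$, the adjacency matrix $A$ is symmetric, and its entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means $\Omega(i,j)$. The diagonal may be zero or may be drawn independently in the same way; the proof covers both cases. As in \cite{QW}, $K$ is known and two identifiability conditions are always in force:
\begin{itemize}
\item (I1) $P$ is nonsingular.
\item (I2) For each $k$ there is a pure node of community $k$, that is, a node $i$ with $\pi_i=e_k$.
\end{itemize}
Let $\delta_{\min}$ and $\delta_{\max}$ be the smallest and largest entries of $\Omega\one$, and let $\pi_{\min}$ be the smallest entry of $\Pi'\one$. For a regularizer $\tau\geq0$, write
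\[
m=\tau+\delta_{\min},\quad M=\tau+\delta_{\max},\quad r=\frac Mm,\quad
\kappa=\frac{\lambda_1(\Pi'\Pi)}{\lambda_K(\Pi'\Pi)},\quad
s=\rho|\lambda_K(\tilde P)|\lambda_K(\Pi'\Pi).
\]
The $k$-th entry of $\Pi'\one$ is at least $(\Pi'\Pi)(k,k)\geq\lambda_K(\Pi'\Pi)$. The sum of a row of $P$ is at least its Euclidean norm, hence at least $|\lambda_K(P)|$. Since $(\Omega\one)(i)=\pi_i'P\Pi'\one$, we get
\begin{equation}\label{signal}
0<s\leq\delta_{\min}\leq\delta_{\max}\leq\rho n.
\end{equation}

\section{Methodologies}

\subsection{The algorithms: SRSC and CRSC}

Both algorithms of \cite{QW} have three steps.
\begin{itemize}
\item \texttt{RSC step.} Let $D=\mathrm{diag}(A\one)$, $D_\tau=D+\tau I$ and $L_\tau=D_\tau^{-1/2}AD_\tau^{-1/2}$. Let the columns of $\hat V$ be $K$ orthonormal leading eigenvectors of $L_\tau$, so that $L_\tau\hat V=\hat V\Lambda$ with $\Lambda$ diagonal. Put $X=D_\tau^{1/2}\hat V$, with rows $x_i'$, and put $y_i=x_i/\|x_i\|$. The $y_i'$ are also the normalized rows of $\hat V$.
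\item \texttt{Corners Hunting step.} Select a list $\hI$ of $K$ nodes. SRSC applies successive projection (SP) to the $x_i$, and CRSC applies SVM-cone to the $y_i$.
\item \texttt{Membership Reconstruction step.} Form $\hat Z=\hat VX(\hI,:)^{-1}$, replace its negative entries by zero, and scale each row to have sum one.
\end{itemize}
The outputs are denoted by $\hat\Pi$ for SRSC and $\hat\Pi_*$ for CRSC. \cite{QW} write the matrix in the last step of CRSC as
\[
\hat V\big((N\hat V)(\hI,:)\big)^{-1}N(\hI,\hI)D_\tau^{-1/2}(\hI,\hI),
\qquad N=\mathrm{diag}\big(1/\|\hat V(i,:)\|\big).
\]
The factors $N(\hI,\hI)$ cancel, so this is the same $\hat Z$. If some step is undefined, the output is any matrix whose rows are PMFs.

\subsection{The SP and SVM-cone algorithms}\label{routines}

SP selects nodes one at a time. Having selected $i_1,\ldots,i_p$, it selects a node maximizing $\|Qx_i\|$, where $Q$ is the orthogonal projection onto $\{x_{i_1},\ldots,x_{i_p}\}^\perp$.

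SVM-cone \citep{MSC18} finds the solution $(\hat w,\hat b)$ of the one-class SVM
\[
\text{maximize } b\quad\text{subject to}\quad \|w\|\leq1\ \text{ and }\ w'y_i\geq b\ \text{ for all } i.
\]
Given a threshold $\gamma\geq0$, it divides $\{y_i:\hat w'y_i\leq\hat b+\gamma\}$ into $K$ clusters by K-means and selects any one node from each. The rule suggested in both papers is to raise $\gamma$ from zero until $K$ distinct clusters appear.

\cite{QW} do not specify the implementation of K-means. Their proof relies on \cite{MSC18}, where the clustering step is taken to find well-separated groups when they exist. We use the same convention, in the following precise form.
\begin{itemize}
\item (C) Say that a set has $K$ distinct clusters if it is covered by $K$ closed balls of a common radius $\varrho$, each containing a point of the set, whose centers are more than $4\varrho$ apart. In that case the clustering step returns the partition given by the balls.
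\end{itemize}
Lloyd's K-means iteration satisfies (C) when each new seed is a point farthest from the earlier seeds. Indeed, distances within a ball are at most $2\varrho$ and distances between balls exceed $2\varrho$. So each ball gets one seed, each point is assigned to the center in its own ball, and the updated centers stay in their balls by convexity. We make no claim for an implementation that fails to separate such groups.

\section{Main Results}

Fix $t>0$ and put
\[
W=A-\Omega,\qquad \Delta=10\sqrt{\rho n(t+K)},\qquad \lambda=\frac{s}{4M},\qquad
\nu=\frac{2\Delta}{m\lambda}=\frac{8r\Delta}{s}.
\]
Here $\Delta$ is the noise level and $\nu$ is a noise-to-signal ratio. The main theorem is trivial unless $\nu$ is small.

For a node $i$, let $J_i=\{1,\ldots,n\}\setminus\{i\}$ and $w_i=W(J_i,i)$. The graph with node $i$ deleted has regularized degree and Laplacian matrices
\[
H_i=\tau I+\mathrm{diag}(A(J_i,J_i)\one),\qquad L_i=H_i^{-1/2}A(J_i,J_i)H_i^{-1/2}.
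\]
Let the columns of $V_i$ be $K$ orthonormal leading eigenvectors of $L_i$, chosen by a fixed rule. Let $S_i$ be the span of $\one$ and the columns of $H_i^{-1/2}V_i$, or the span of $\one$ alone if $H_i$ is singular. Then $S_i$ has dimension at most $K+1$ and is independent of $w_i$. The first lemma contains all the probability in the paper.

\begin{lem}\label{conc}
Under $MMSB(n,P,\Pi)$, suppose $\nu\leq1/8$. With probability at least $1-4ne^{-8t}$,
\begin{equation}\label{event}
\|W\|\leq\Delta\qquad\text{and}\qquad |w_i'v|\leq\Delta\|v\|_\infty\quad\text{for all $i$ and all $v\in S_i$}.
\end{equation}
When \eqref{event} holds, the diagonal entries of $D_\tau$ and of every $H_i$ lie in $[m/2,2M]$, every degree $D(i,i)$ is at most $\Delta^2/4$, and $\lambda\leq|\Lambda(k,k)|\leq1$ for all $k$.
\end{lem}

Put $U=D_\tau^{-1/2}\hat V$. Then $X=D_\tau U$, and the eigenvalue equation reads $D_\tau U\Lambda=AU$. Substituting $A=\Pi P\Pi'+W$ gives
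\begin{equation}\label{identity}
X=\Pi B+E,\qquad B=P\Pi'U\Lambda^{-1},\qquad E=WU\Lambda^{-1}.
\end{equation}
The next lemma is the central step. It says that, on the leading eigenvectors, $W$ obeys essentially the same bound row by row as it does in spectral norm.

\begin{lem}\label{delete}
If $\nu\leq1/8$ and \eqref{event} holds, then $\|WU\|_{\ti}\leq4\Delta\|U\|_{\ti}$.
\end{lem}

Since $\hat V$ has orthonormal columns, it follows that \eqref{identity} is a small perturbation of a nondegenerate simplex.

\begin{lem}\label{simplex}
If $\nu\leq1/8$ and \eqref{event} holds, then $B$ is nonsingular and, with $\chi=3\sqrt{r\kappa}$ and $\varepsilon=8\nu$,
\begin{equation}\label{S}
\|B\|\,\|B^{-1}\|\leq\chi,\qquad \|X-\Pi B\|_{\ti}\leq\varepsilon\|B\|.
\end{equation}
\end{lem}

\subsection{Performance guarantees for SRSC and CRSC}

Call a list $(i_1,\ldots,i_K)$ \emph{$\eta$-pure} if, after relabeling the communities, $\pi_{i_k}(k)\geq1-\eta$ for every $k$. Put
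\[
u_S=\sqrt K\chi^2\varepsilon,\qquad u_C=K^2\chi^5\varepsilon+\sqrt K\chi^3\gamma.
\]
The next three lemmas are deterministic. They show that both routines return nearly pure nodes, and that nothing more is needed.

\begin{lem}\label{SP}
If \eqref{S} holds and $u_S\leq10^{-3}$, then SP returns a $32u_S$-pure list.
\end{lem}

\begin{lem}\label{SVM}
If \eqref{S} holds and $u_C\leq10^{-3}$, then $\{y_i:\hat w'y_i\leq\hat b+\gamma\}$ has $K$ distinct clusters, and SVM-cone returns a $32u_C$-pure list.
\end{lem}

\begin{lem}\label{MR}
Suppose that \eqref{S} holds, that $\hI$ is $\eta$-pure, and that $\bar\eta:=2\eta+\sqrt K\chi\varepsilon\leq1/8$. Then the reconstruction step is well defined and, after the same relabeling, its $i$-th output row is within $l_1$ distance $8\bar\eta$ of $\pi_i'$ for every $i$.
\end{lem}

Combining the lemmas gives the main result.

\begin{thm}\label{Main}
There is an absolute constant $C$ with the following property. Under $MMSB(n,P,\Pi)$, let $\tau\geq0$ and $t>0$, and put
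\[
\xi=\frac{\sqrt{n(t+K)}}{|\lambda_K(\tilde P)|\lambda_K(\Pi'\Pi)\sqrt\rho}.
\]
With probability at least $1-4ne^{-8t}$, for every $\gamma\geq0$ there are permutation matrices $\mathcal P,\mathcal P_*$ such that
\begin{align*}
\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|_1&\leq C\sqrt K\,r^2\kappa\,\xi,\\
\max_i\|e_i'(\hat\Pi_*-\Pi\mathcal P_*)\|_1&\leq CK^2r^{3.5}\kappa^{2.5}\xi+C\sqrt K(r\kappa)^{1.5}\gamma.
\end{align*}
If $\gamma$ is raised from zero until $K$ distinct clusters appear, the second bound holds without its last term.
\end{thm}

To state the result in the form of \cite{QW}, let $\alpha>0$ and $\beta\geq0$, and put
\[
\psi=\frac{\sqrt{\lambda_1(\Pi'\Pi)\log(n^\alpha K^{-\beta})}}{|\lambda_K(\tilde P)|\lambda_K(\Pi'\Pi)\sqrt\rho},\qquad
\bar\gamma=r^5K^3\kappa^{1.5}\frac{\lambda_1(\Pi'\Pi)}{\pi_{\min}}\psi.
\]

\begin{cor}[Theorem 5.9 of \citealp{QW}]\label{QWthm}
Under $MMSB(n,P,\Pi)$, let $\gamma$ be chosen by the incremental rule, or let it be any nonnegative number of order $O(\bar\gamma)$. With probability at least $1-o(K^{4\beta}/n^{4\alpha-1})$, there are permutation matrices $\mathcal P,\mathcal P_*$ such that
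\begin{align*}
\max_i\|e_i'(\hat\Pi-\Pi\mathcal P)\|&=O\big(r^3K^2\kappa\,\psi\big),\\
\max_i\|e_i'(\hat\Pi_*-\Pi\mathcal P_*)\|&=O\Big(r^9K^{6.6}\kappa^{4.5}\frac{\lambda_1(\Pi'\Pi)}{\pi_{\min}}\psi\Big).
\end{align*}
Here $K$, $P$, $\Pi$ and $\tau$ may all depend on $n$.
\end{cor}

\begin{rem}
(Comparison to Theorem 5.9 in \cite{QW}) The rates and the probability in Corollary \ref{QWthm} are those of the original theorem. That theorem also assumes $\rho n/\log(n^\alpha K^{-\beta})\rightarrow\infty$ and a lower bound on the $K$-th eigenvalue of the population Laplacian. We can omit both, because \eqref{signal} supplies what the proof needs whenever the error bound is nontrivial. Our proof in fact gives $O(r^2K^{1.5}\kappa\psi)$ for SRSC and, under the incremental rule, $O(r^{3.5}K^3\kappa^{2.5}\psi)$ for CRSC, both in the larger $l_1$ norm.
\end{rem}

\begin{rem}
(Choice of $\gamma$) The original theorem does not mention $\gamma$. The analysis of \cite{MSC18}, which its proof invokes, takes $\gamma=(\zeta+2)\epsilon_*$, where $\zeta$ is a geometric constant of the cone and $\epsilon_*$ bounds the error of the normalized rows. The values used by \cite{QW} are $\zeta=O(r^{3.5}K^2\kappa^{1.5}\lambda_1(\Pi'\Pi)/\pi_{\min})$ and $\epsilon_*=O(r^{1.5}K\psi)$, which give $\gamma=O(\bar\gamma)$. Corollary \ref{QWthm} therefore covers this threshold, every smaller one, and the incremental rule.
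\end{rem}

\begin{rem}\label{credit}
(Relation to earlier proofs) Lemma \ref{delete} is a leave-one-out argument in the sense of \cite{AFWZ}. Applying that method to the generalized eigenvalue problem for $(A,D)$ follows \cite{DLS}, and our bound on the matrix $Y$ in its proof is the usual argument behind the theorem of \cite{DK}. Principal minors and the combination of Bernstein's inequality with a net are standard; see \cite{LWW} for a recent use with independent noise. Lemma \ref{SP} follows the induction and the strong convexity idea of \cite{GV}. A bound on the weights of the selected point is an intermediate step there and in \cite{BG}; we stop at that step instead of converting it to a Euclidean error. That points near the SVM hyperplane are near corners is due to \cite{MSC18}. They reach every corner by comparing with the population SVM and taking $\gamma>0$. We use $\hat V'\hat V=I$ to show that the sample support vectors already reach every corner.
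\end{rem}

\section{Discussion}

The node-wise guarantees for SRSC and CRSC rest on the identity \eqref{identity} and on Lemma \ref{delete}. Memberships are coordinates relative to the corners, so the position of the corners never has to be estimated, and this accounts for most of the saving. The regularizer enters the bounds only through $r=(\tau+\delta_{\max})/(\tau+\delta_{\min})$, which is nonincreasing in $\tau$ and is at most two once $\tau\geq\rho n$. This agrees with the order $\rho n$ recommended by \cite{QW}, although the bounds themselves put no upper limit on $\tau$. We do not claim that the powers of $K$, $r$ and $\kappa$ in Theorem \ref{Main} are optimal.

\pagebreak
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}
\appendix

\section{Basic properties of $L_\tau$}

\subsection{Proof of Lemma \ref{conc}}
\begin{proof}
We use Bernstein's inequality \citep[Theorem 1.4, applied to both signs]{Tropp}: if $Z_k$ are finitely many independent centered symmetric $d\times d$ matrices with $\|Z_k\|\leq1$ and $\|\sum_k\mathbb EZ_k^2\|\leq\sigma^2$, then for $x>0$,
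\[
\mathbb P\Big(\Big\|\sum_kZ_k\Big\|\geq x\Big)\leq2d\exp\Big(-\frac{x^2}{2\sigma^2+2x/3}\Big).
\]
By $\nu\leq1/8$ and \eqref{signal}, $\Delta\leq s/64\leq\rho n$. Hence $\rho n\geq100(t+K)$, so $K<n$ and $\Delta\geq100$. For $\sigma^2=\rho n$ and $x=\Delta/2$, the right side above is at most $2de^{-8(t+K)}$.

Apply this to the matrices $W(i,j)(e_ie_j'+e_je_i')$, $i<j$, whose expected squares sum to a diagonal matrix with entries at most $\rho n$. The diagonal of $W$ has norm at most one. So $\|W\|\leq\Delta$, except with probability at most $2ne^{-8t}$.

Next fix $i$ and condition on $A(J_i,J_i)$, which fixes $S_i$. Take a maximal $1/2$-separated subset of the unit ball of $(S_i,\|\cdot\|_\infty)$. It is a $1/2$-net, and by comparing volumes it has at most $5^{K+1}\leq e^{8K}$ points. Bernstein's inequality with $d=1$ gives $|w_i'v|\leq\Delta/2$ on the whole net, except with probability at most $2e^{-8t}$. The maximum $T$ of $|w_i'v|$ over the ball then satisfies $T\leq\Delta/2+T/2$, so $T\leq\Delta$. A union bound over $i$ proves \eqref{event}.

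Now assume \eqref{event}. Taking $v=\one$ gives $|D(i,i)-(\Omega\one)(i)|\leq\Delta+1$, and deleting a node lowers each other degree by at most one. As $\Delta+2\leq s/2\leq m/2$, the diagonal entries of $D_\tau$ and $H_i$ lie in $[m/2,2M]$, and $D(i,i)\leq2\rho n\leq\Delta^2/4$. The matrix $L_\tau$ is similar to $D_\tau^{-1}A$, which is nonnegative with row sums at most one, so $\|\Lambda\|\leq1$. Finally $\sigma_K(\Omega)\geq\sigma_K(\Pi)^2\sigma_K(P)=s$, and Weyl's inequality gives
\[
\sigma_K(L_\tau)\geq\frac{\sigma_K(A)}{2M}\geq\frac{s-\Delta}{2M}\geq\lambda.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{delete}}
\begin{proof}
Put $\mu=\|U\|_{\ti}$, fix $i$, and write $J=J_i$, $H=H_i$ and $U_J=U(J,:)$. For $j\in J$ we have $D_\tau(j,j)=H(j,j)+A(j,i)$. So the rows in $J$ of $D_\tau U\Lambda=AU$ read
\begin{equation}\label{minor}
HU_J\Lambda=A(J,J)U_J+G,\qquad G(j,:)=A(j,i)\big(U(i,:)-U(j,:)\Lambda\big).
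\end{equation}
The matrix $G$ accounts for both the deleted edges and the change in the degrees. It has at most $D(i,i)\leq\Delta^2/4$ nonzero rows, each of norm at most $2\mu$, so $\|G\|\leq\Delta\mu$.

Let $Q=I-V_iV_i'$, which commutes with $L_i$. The matrix $L_i$ is within $2\Delta/m=\nu\lambda$ in spectral norm of $H^{-1/2}\Omega(J,J)H^{-1/2}$, which has rank at most $K$. Hence $\|QL_i\|\leq\nu\lambda$. Put $Y=QH^{1/2}U_J$. Multiplying \eqref{minor} by $QH^{-1/2}$ gives $Y\Lambda=QL_iY+QH^{-1/2}G$, and therefore
\[
\lambda\|Y\|\leq\nu\lambda\|Y\|+\sqrt{2/m}\,\Delta\mu.
\]
Thus $F=H^{-1/2}Y$ satisfies $\|F\|\leq\nu\mu/(1-\nu)\leq\mu$. Moreover, the columns of $U_J-F=H^{-1/2}V_iV_i'H^{1/2}U_J$ lie in $S_i$.

For a unit vector $z\in\mathbb R^K$, the vector $v=(U_J-F)z$ therefore lies in $S_i$ and has $\|v\|_\infty\leq2\mu$. By \eqref{event} and $\|w_i\|\leq\|W\|$,
\[
|W(i,:)Uz|\leq|W(i,i)|\mu+|w_i'v|+\|w_i\|\,\|Fz\|\leq\mu+2\Delta\mu+\Delta\mu\leq4\Delta\mu.\qedhere
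\]
\end{proof}

\subsection{Proof of Lemma \ref{simplex}}
\begin{proof}
By \eqref{identity}, Lemma \ref{delete} and $U=D_\tau^{-1}X$,
\[
\|E\|_{\ti}\leq\frac{4\Delta}{\lambda}\cdot\frac2m\|X\|_{\ti}\leq4\nu\big(\|B\|+\|E\|_{\ti}\big).
\]
Since $4\nu\leq1/2$, this gives $\|E\|_{\ti}\leq8\nu\|B\|$. Also by \eqref{identity},
\[
D_\tau^{-1/2}\Pi B=\hat V-D_\tau^{-1/2}WD_\tau^{-1/2}\hat V\Lambda^{-1}.
\]
The last term has norm at most $\nu\leq1/8$, so $7/8\leq\|D_\tau^{-1/2}\Pi Bz\|\leq9/8$ for every unit vector $z$. The extreme singular values of $D_\tau^{-1/2}\Pi$ have ratio at most $2\sqrt{r\kappa}$. Hence $B$ is nonsingular, with condition number at most $\frac97\cdot2\sqrt{r\kappa}\leq\chi$.
\end{proof}

\section{Proof of consistency for SRSC and CRSC}

Multiplying $X$ by a positive number changes neither the selected nodes nor the outputs, so we assume $\|B\|=1$. Let $b_k'$ be the rows of $B$, and let $\theta_i'$ be the rows of $\Theta=XB^{-1}$. Then \eqref{S} gives, for all $z\in\mathbb R^K$ and all $i$,
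\begin{equation}\label{norm}
\|z\|/\chi\leq\|B'z\|\leq\|z\|,\qquad \|x_i-B'\pi_i\|\leq\varepsilon,\qquad\|\theta_i-\pi_i\|\leq\chi\varepsilon.
\end{equation}
Both corner hunting proofs use the following inequality.

\begin{lem}\label{convex}
Let $c_1,\ldots,c_K$ be vectors of norm at most $R$, let $\phi$ be a PMF, and suppose that $\bar c=\sum_l\phi(l)c_l$ has norm at least $R-h$. Then for some $k$,
\[
\|c_k\|\geq R-h\qquad\text{and}\qquad\sum_l\phi(l)\|c_l-c_k\|^2\leq4Rh.
\]
\end{lem}
\begin{proof}
Since $\sum_l\phi(l)c_l'\bar c=\|\bar c\|^2$, some $k$ has $c_k'\bar c\geq\|\bar c\|^2$, and then $\|c_k\|\geq\|\bar c\|$. Expanding the squares bounds the sum by $2R^2-2c_k'\bar c\leq2(R+\|\bar c\|)(R-\|\bar c\|)\leq4Rh$.
\end{proof}

\subsection{Proof of Lemma \ref{SP}}
\begin{proof}
If $K=1$, every node is pure. Let $K\geq2$ and $\eta=32\chi^2\varepsilon\leq32u_S$, so that $\sqrt K\eta\leq0.032$. Suppose that SP has selected $i_1,\ldots,i_p$, where $0\leq p<K$ and $\pi_{i_j}(j)\geq1-\eta$ for $j\leq p$. By \eqref{norm}, $\|\theta_{i_j}-e_j\|\leq3\eta$. Let $Q$ be the current projection, and put $c_l=Qb_l$ and $R=\max_l\|c_l\|\leq1$.

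First we show that the remaining corners stay separated:
\begin{equation}\label{sep}
\|c_k-c_l\|\geq\frac1{2\chi}\qquad\text{for $k>p$ and $l\neq k$}.
\end{equation}
For some $z\in\mathbb R^K$ supported on the first $p$ coordinates,
\[
c_k-c_l=b_k-b_l-\sum_{j\leq p}z(j)x_{i_j}=B'\Big(v-\sum_{j\leq p}z(j)(\theta_{i_j}-e_j)\Big),\qquad v=e_k-e_l-z.
\]
We have $v(k)=1$, so $\|v\|\geq1$. The first $p$ coordinates of $v$ show that $\|z\|\leq\|v\|+1\leq2\|v\|$. The last sum therefore has norm at most $3\eta\sqrt K\|z\|\leq\|v\|/2$, and \eqref{sep} follows from \eqref{norm}. In particular $R\geq1/(4\chi)\geq250\varepsilon$.

The corners already found are short. Indeed, for $j\leq p$ the equation $Qx_{i_j}=0$ gives $\|\sum_l\pi_{i_j}(l)c_l\|\leq\varepsilon$, so $\|c_j\|\leq\varepsilon+2\eta R<R-2\varepsilon$.

Let $i$ be the next selected node. By (I2), $\|Qx_i\|\geq R-\varepsilon$, and hence $\|\sum_l\pi_i(l)c_l\|\geq R-2\varepsilon$. Apply Lemma \ref{convex} with $h=2\varepsilon$. Its index $k$ has $\|c_k\|\geq R-2\varepsilon$, so $k>p$. Its second conclusion and \eqref{sep} give $(1-\pi_i(k))/(4\chi^2)\leq8\varepsilon$, that is, $\pi_i(k)\geq1-\eta$. Relabeling $k$ as $p+1$ completes the induction.
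\end{proof}

\subsection{Proof of Lemma \ref{SVM}}
\begin{proof}
Put
\[
\omega=\frac1{\sqrt K\chi},\qquad \varepsilon_*=\frac{2\varepsilon}\omega,\qquad
h_\gamma=\frac{2(\gamma+2\varepsilon_*)}\omega=2\sqrt K\chi\gamma+8K\chi^2\varepsilon.
\]
Then $4\chi^2h_\gamma\leq32u_C$, and $u_C\leq10^{-3}$ implies
\begin{equation}\label{small}
8K\varepsilon_*\leq\omega,\qquad 6\chi h_0<\omega^2/8,\qquad 24\chi^2h_\gamma<1.
\end{equation}
Let $c_l=b_l/\|b_l\|$ and $y_i^0=B'\pi_i/\|B'\pi_i\|$. By \eqref{norm}, $\omega\leq\|B'\pi_i\|\leq1$, so $x_i\neq0$ and $\|y_i-y_i^0\|\leq\varepsilon_*$. Applying \eqref{norm} to $z=e_l/\|b_l\|-e_k/\|b_k\|$ gives
\begin{equation}\label{sep2}
\|c_l-c_k\|\geq\frac1{\chi\|b_l\|}\geq\frac1\chi\qquad(l\neq k).
\end{equation}
The unit vector $w$ in the direction of $B^{-1}\one$ has $w'y_i^0\geq1/\|B^{-1}\one\|\geq\omega$ for all $i$. Hence $\hat b\geq\omega-\varepsilon_*\geq\omega/2$.

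\medskip\noindent\emph{Every retained point is near a corner.}
Suppose $\hat w'y_i\leq\hat b+\gamma$. Let $\phi$ be the PMF with $\phi(l)$ proportional to $\pi_i(l)\|b_l\|$, and let $\bar c=\sum_l\phi(l)c_l$. Then $\phi(l)\geq\pi_i(l)\|b_l\|$ and $y_i^0=\bar c/\|\bar c\|$. The SVM constraints at the pure nodes give $\hat w'c_l\geq\hat b-\varepsilon_*$ for all $l$. Therefore
\[
\hat b-\varepsilon_*\leq\hat w'\bar c=\|\bar c\|\,\hat w'y_i^0\leq\|\bar c\|\hat b+\gamma+\varepsilon_*,
\]
so $\|\bar c\|\geq1-h_\gamma$. Lemma \ref{convex} gives an index $k$ with $\sum_l\phi(l)\|c_l-c_k\|^2\leq4h_\gamma$. By the first bound in \eqref{sep2}, this sum is at least $(1-\pi_i(k))/\chi^2$. By the second, it is at least $\sum_l\phi(l)\|c_l-c_k\|/\chi\geq\|\bar c-c_k\|/\chi$. Thus
\begin{equation}\label{near}
1-\pi_i(k)\leq4\chi^2h_\gamma,\qquad \|y_i-c_k\|\leq\varepsilon_*+h_\gamma+4\chi h_\gamma\leq6\chi h_\gamma.
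\end{equation}

\medskip\noindent\emph{Every corner is near a support vector.}
Call $y_i$ a support vector if $\hat w'y_i=\hat b$. We recall the standard fact that $\hat b\hat w$ is a convex combination of support vectors. Let $z$ be the point of the convex hull of the $y_i$ nearest to the origin. Then $z'y_i\geq\|z\|^2$ for all $i$, so $\hat b\geq\|z\|\geq\hat w'z\geq\hat b$. Equality throughout shows that $z=\hat b\hat w$ and that only support vectors have positive weight in $z$.

Fix $k$, and let $f$ be the unit vector in the direction of $B^{-1}e_k$. Then $f'c_l=0$ for $l\neq k$, and $f'y_i^0\geq0$ for all $i$. So $f'y_i\in[-\varepsilon_*,1]$, while $\hat w'y_i\in[\hat b,1]$. Considering the two signs of $f'y_i$ separately, we find
\[
(f'y_i)(\hat w'y_i)\geq\hat b(f'y_i)^2-2\varepsilon_*.
\]
With $a_i=\|\hat V(i,:)\|^2$ we have $\sum_ia_iy_iy_i'=\hat V'\hat V=I$ and $\sum_ia_i=K$. Multiplying the last display by $a_i$ and summing gives
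\[
f'\hat w\geq\hat b-2K\varepsilon_*\geq\hat b/2.
\]
Hence some support vector has $f'y_i\geq\hat bf'\hat w\geq\omega^2/8>6\chi h_0$. By \eqref{near} with $\gamma=0$, this $y_i$ is within $6\chi h_0$ of some $c_l$. Then $f'c_l>0$, which forces $l=k$.

\medskip\noindent\emph{Clustering.}
We have shown that the retained points lie in the balls of radius $\varrho=6\chi h_\gamma$ around $c_1,\ldots,c_K$, and that each ball contains one of them. By \eqref{small} and \eqref{sep2}, the centers are more than $4\varrho$ apart. So there are $K$ distinct clusters, and by (C) one node is selected from each ball. By \eqref{near}, the list is $32u_C$-pure.
\end{proof}

\subsection{Proof of Lemma \ref{MR}}
\begin{proof}
Let $T=\Theta(\hI,:)$. By \eqref{norm} and purity, $\|\Theta-\Pi\|_\infty\leq\bar\eta$ and $\|T-I\|_\infty\leq\bar\eta$. So $T$ is nonsingular with $\|T^{-1}\|_\infty\leq2$, and
\[
\|\Theta T^{-1}-\Pi\|_\infty=\big\|\big(\Theta-\Pi+\Pi(I-T)\big)T^{-1}\big\|_\infty\leq4\bar\eta\leq1/2.
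\]
The rows of $\hat Z$ are positive multiples of the rows of $XX(\hI,:)^{-1}=\Theta T^{-1}$, so we may truncate and normalize the latter instead. Truncating row $i$ at zero does not increase its $l_1$ distance from $\pi_i'$. The truncated row thus has sum within $4\bar\eta$ of one. It is therefore nonzero, and normalization moves it by at most $4\bar\eta$ in $l_1$ norm.
\end{proof}

\subsection{Proof of Theorem \ref{Main}}
\begin{proof}
Since $\chi=3\sqrt{r\kappa}$ and $\varepsilon=640r\xi$, it suffices to bound the error by $2000u$, where $u=u_S$ for SRSC and $u=u_C$ for CRSC. Two PMFs are at $l_1$ distance at most two, so this is trivial when $u>10^{-3}$. In particular it is trivial when $\nu>1/8$.

Let $\nu\leq1/8$. By Lemmas \ref{conc} and \ref{simplex}, \eqref{S} holds on an event of probability at least $1-4ne^{-8t}$ that does not depend on $\gamma$. On this event, if $u\leq10^{-3}$, Lemma \ref{SP} or Lemma \ref{SVM} gives a $32u$-pure list. Lemma \ref{MR} applies with $\bar\eta\leq65u\leq1/8$ and bounds the error by $520u$.

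For the incremental rule, take $u=K^2\chi^5\varepsilon$. Either $u>10^{-3}$ and the bound is trivial, or Lemma \ref{SVM} shows that the rule stops at $\gamma=0$.
\end{proof}

\subsection{Proof of Corollary \ref{QWthm}}
\begin{proof}
Put $t=\log(n^\alpha K^{-\beta})$ and $q_n=K^{4\beta}/n^{4\alpha-1}=ne^{-4t}$. For those $n$ with $t<1$ we have $1\leq e^4q_n/n=o(q_n)$, so the claim is vacuous. For $t\geq1$, the failure probability in Theorem \ref{Main} is at most
\[
\min(1,4ne^{-8t})\leq2\sqrt n\,e^{-4t}=2q_n/\sqrt n=o(q_n).
\]
Moreover $t+K\leq2Kt$, and
\[
\lambda_1(\Pi'\Pi)\geq\|\Pi\one\|^2/K=n/K\geq\pi_{\min}.
\]
Hence $\xi\leq\sqrt2K\psi$, and Theorem \ref{Main} bounds the two $l_1$ errors by
\[
O\big(r^2K^{1.5}\kappa\psi\big)\qquad\text{and}\qquad
O\Big(r^{3.5}K^3\kappa^{2.5}\psi+r^{6.5}K^{3.5}\kappa^3\frac{\lambda_1(\Pi'\Pi)}{\pi_{\min}}\psi\Big).
\]
The $l_2$ norm is at most the $l_1$ norm, and each of $r$, $K$, $\kappa$ and $\lambda_1(\Pi'\Pi)/\pi_{\min}$ is at least one. The stated bounds follow.
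\end{proof}

\end{document}
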